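# A Short Proof of the Dominance Theorem for Two Reformulation-Linearization Technique Relaxations of Polynomial Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Tuncbilek showed that the Reformulation-Linearization Technique (RLT), applied directly to a polynomial program, gives a bound at least as tight as the one it gives from all of Shor's quadratic reformulations taken together. This note proves their theorem by sorting the terms of a single product expansion and then equalizing degrees. As in the original setting, the variables lie in a box in the nonnegative orthant. The box must not be a single point. The original proof uses this condition tacitly, and the theorem is false without it.

**Key words:** Polynomial programming, reformulation-linearization technique, quadrification, bound factors.

## 1. Introduction

This note concerns two linear programming relaxations of the polynomial program

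$$\textbf{PP}:\quad \text{Minimize }\{\phi_0(x): x\in Z\cap\Omega\},$$

where

$$Z=\{x:\ \phi_r(x)\ge\beta_r \text{ for } 1\le r\le R_1,\ \ \phi_r(x)=\beta_r \text{ for } R_1<r\le R\},$$

$$\Omega=\{x\in\mathbb R^n:\ \ell\le x\le u\},\qquad 0\le \ell_j\le u_j<\infty\quad(j=1,\dots,n).$$

The $\phi_r$ are real polynomials of degree at most $\delta$, where $\delta\ge1$ is an integer, normally the largest of their degrees. For $a\in\mathbb Z_+^n$, write $x^a=\prod_j x_j^{a_j}$ and $|a|=\sum_j a_j$, with $0^0=1$.

The first relaxation is the RLT relaxation of Sherali and Tuncbilek [8]. Introduce a variable $X_a$ for each monomial $x^a$ with $1\le|a|\le\delta$, and put $X_0=1$. For a polynomial $f$ of degree at most $\delta$, let $[f]_L$ be the result of replacing each $x^a$ by $X_a$. The map $f\mapsto[f]_L$ is linear. Linearizing PP, together with all products of exactly $\delta$ *bound factors* $x_j-\ell_j$ and $u_j-x_j$, gives

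$$\textbf{LP(PP)}:\quad\text{Minimize } [\phi_0]_L \tag{1a}$$

$$\text{subject to}\quad [\phi_r]_L\ge\beta_r\ \ (1\le r\le R_1),\qquad [\phi_r]_L=\beta_r\ \ (R_1<r\le R), \tag{1b}$$

$$[(x-\ell)^p(u-x)^q]_L\ge0\qquad (p,q\in\mathbb Z_+^n,\ |p|+|q|=\delta). \tag{1c}$$

The second relaxation, $\mathrm{LP}(\overline{\mathrm{QPP}})$, is obtained by making PP quadratic through the substitutions of Shor [10], using all of them at once, and then applying RLT. Let $\nu[\cdot]$ denote optimal value, equal to $+\infty$ for an infeasible problem and $-\infty$ for an unbounded one. The main theorem of Sherali and Tuncbilek [9] is

$$\nu[\mathrm{LP(PP)}]\ge\nu[\mathrm{LP}(\overline{\mathrm{QPP}})].$$

Their proof divides by a width $u_t-\ell_t$, so it requires $\ell_t<u_t$ for at least one $t$. Barros-González *et al.* [1] identified the same missing hypothesis in [8, Lemma 2].

Dalkiran and Ghalami [2] later proved dominance results for three quadrification schemes. I know their work through the account of González-Rodríguez and Naoum-Sawaya [3], who also develop further schemes. For binary multilinear problems, Khajavirad [5] and Schutte and Walter [7] compare recursive McCormick relaxations with the extended flower relaxation. I know of no earlier simplification of the proof in [9], and take that proof as the point of comparison.

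The proof below rests on one observation. When $u^a=\big(\ell+(x-\ell)+(u-x)\big)^a$ is multiplied out, both $x^a-\ell^a$ and $u^a-x^a$ appear as subsums. The only other step raises degrees to $\delta$, and it is the device of [8, Lemma 2] and [9, Proposition 3(a)] in closed form. Working with polynomials in the slacks of linear inequalities is standard; see Handelman [4] and, for homogenization, Powers and Reznick [6]. No result from any of these papers is assumed.

## 2. The Relaxation of the Quadrified Program

This section only recalls the definition of $\mathrm{LP}(\overline{\mathrm{QPP}})$ from [9]. Let $S_j$ be the largest exponent of $x_j$ in PP, let $S=(S_1,\dots,S_n)$, and put

$$A=\{a\in\mathbb Z_+^n:\ |a|\le\delta,\ \ a_j\le\lceil S_j/2\rceil\text{ for all }j\}. \tag{2}$$

**Step 1** (*New variables*). For $a\in A$, a variable $R[a]$ stands for $x^a$ and is given the bounds $\ell^a\le R[a]\le u^a$. Each monomial $x^c$ of PP is rewritten as $R[a]R[b]$ with $a,b\in A$ and $a+b=c$. Here $R[0]=1$.

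**Step 2** (*Linking identities*). The equation $R[a]R[b]=R[a']R[b']$ is imposed whenever $a+b=a'+b'\le S$ and $|a+b|\le\delta$.

**Step 3** (*Reformulation*). Each bound factor of $R[a]$ is multiplied by each bound factor of $R[b]$ whenever $|a|+|b|\le\delta$.

**Step 4** (*Linearization*). Each $R[a]$ becomes $X_a$, and each $R[a]R[b]$ becomes $X_{a+b}$.

After Step 4 the linking identities hold trivially, and the objective and constraints of PP have become (1a) and (1b). The products of Step 3 and the bounds of Step 1 have become

$$[(x^a-\ell^a)(x^b-\ell^b)]_L\ge0,\qquad [(u^a-x^a)(u^b-x^b)]_L\ge0, \tag{3a}$$

$$[(x^a-\ell^a)(u^b-x^b)]_L\ge0, \tag{3b}$$

$$[x^a-\ell^a]_L\ge0,\qquad[u^a-x^a]_L\ge0, \tag{3c}$$

where $a,b$ range over $A$, with $|a|+|b|\le\delta$ in (3a) and (3b). These are the constraints (7) of [9], and

$$\mathbf{LP}(\overline{\mathbf{QPP}}):\quad\text{Minimize }\{[\phi_0]_L:\ \text{(1b) and (3)}\}. \tag{4}$$

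Both (1) and (4) are regarded as programs in the variables $X_a$, $1\le|a|\le\delta$.

## 3. Proof of Dominance

Call $x^a-\ell^a$ and $u^a-x^a$ *compound factors of order* $|a|$. The proposition expresses their products through the products in (1c), and the theorem follows by linearizing.

**PROPOSITION 1.** *Let $0\le\ell\le u$, with $\ell_t<u_t$ for some $t$. Let $F$ be a product of one or more compound factors whose orders sum to at most $\delta$. Then $F$ is a nonnegative linear combination of the polynomials $(x-\ell)^p(u-x)^q$ with $|p|+|q|=\delta$.*

*Proof.* Put $y=x-\ell$ and $z=u-x$. Keeping the $y_j$ and $z_j$ as symbols, multiply out

$$u^a=\prod_{j=1}^n(\ell_j+y_j+z_j)^{a_j}. \tag{5}$$

Since $\ell\ge0$, every term is a nonnegative multiple of a monomial $y^pz^q$ of degree at most $|a|$. The terms free of $z$ sum to $(\ell+y)^a=x^a$, and the constant term is $\ell^a$. So $u^a-x^a$ is the sum of the terms that involve $z$, and $x^a-\ell^a$ is the sum of the nonconstant terms that do not.

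As a product of such sums, $F$ is a nonnegative combination of monomials $y^pz^q$ of degree at most $\delta$. Multiply each of these monomials by

$$\left(\frac{y_t+z_t}{u_t-\ell_t}\right)^{\delta-|p|-|q|}=1 \tag{6}$$

and expand. The coefficients remain nonnegative, and every monomial now has degree exactly $\delta$. ∎

**THEOREM 1** (Sherali and Tuncbilek). *Let $0\le\ell\le u$ and $\ell\ne u$. Every feasible point of $\mathrm{LP(PP)}$ is feasible for $\mathrm{LP}(\overline{\mathrm{QPP}})$, and*

$$\nu[\mathrm{LP(PP)}]\ge\nu[\mathrm{LP}(\overline{\mathrm{QPP}})].$$

*Proof.* Each constraint in (3) reads $[F]_L\ge0$ with $F$ as in Proposition 1. Since $[\cdot]_L$ is linear, that constraint is a nonnegative combination of the constraints (1c). The two programs share the objective and the constraints (1b). ∎

**REMARK 1.** The proof works for any $\delta$ at least the degree of PP, and for any set $A$ of exponents with $|a|\le\delta$. It therefore also gives the two extensions noted in [9]. First, the restrictions $a_j\le\lceil S_j/2\rceil$ may be dropped from (2). Second, Step 3 may form products up to a degree $\delta'>\delta$, provided that (1c) is also generated at degree $\delta'$.

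## 4. Examples and a Comparison of the Two Proofs

Nothing in this section is needed for Theorem 1. In the three examples, $n=1$, $\delta=3$ and $A=\{0,1,2\}$, and $X_k$ stands for $x^k$.

**EXAMPLE 1** (*The multipliers*). Let $\Omega=[1,2]$, so that $y=x-1$, $z=2-x$ and $y+z=1$. For $a=2$, expansion (5) is

$$4=(1+y+z)^2=1+\underbrace{2y+y^2}_{x^2-1}+\underbrace{2z+2yz+z^2}_{4-x^2}.$$

Multiplying the last group by $y$ and applying (6) gives

$$(x-1)(4-x^2)=2yz(y+z)+2y^2z+yz^2=4y^2z+3yz^2.$$

So this constraint of type (3b) combines two constraints of (1c), with weights 4 and 3.

**EXAMPLE 2** (*Dominance can be strict*). Strictness is observed numerically in [9], and the following instance can be checked by hand. Minimize $x(1-x)^2$ over $[0,1]$. The objective is one of the products in (1c) and vanishes at $x=0$, so $\nu[\mathrm{LP(PP)}]=0$. The constraints (3) amount to

$$0\le X_3\le X_2\le X_1\le1,\qquad 1-2X_1+X_2\ge0,\qquad 1-X_1-X_2+X_3\ge0.$$

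They hold at $(X_1,X_2,X_3)=(\tfrac12,\tfrac12,0)$, where the objective $X_1-2X_2+X_3$ equals $-\tfrac12$.

**EXAMPLE 3** (*The condition $\ell\ne u$ cannot be dropped*). Take the instance of [1, Example 1], which minimizes $x^3$ over $\Omega=\{1\}$. The constraints (1c) reduce to $X_3-3X_2+3X_1=1$, so $\nu[\mathrm{LP(PP)}]=-\infty$. In (4), the bounds (3c) force $X_1=X_2=1$, and then (3a) and (3b) force $X_3=1$. Hence $\nu[\mathrm{LP}(\overline{\mathrm{QPP}})]=1$, and dominance fails. Only one-point boxes are excluded from Theorem 1: all variables but one may be fixed.

Table I sets the two proofs side by side. In [9], lower and upper compound factors are decomposed separately, first in one variable and then by induction on the number of variables. The upper decomposition leaves bare factors $x_j$, which do not occur in (1c). A two-parameter family of intermediate constraint systems is then introduced to remove them. Expansion (5) treats both kinds of factor and all variables at once, and it produces no bare factors, so the intermediate systems never arise.

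*Table I. The steps of the two proofs.*

| Task | In [9] | Here |
|---|---|---|
| Compound factors in one variable | Proposition 1: two binomial identities | No separate step |
| Compound factors in $n$ variables | Proposition 2: two inductions, each with its own identity | Subsums of (5) |
| Removing bare factors $x_j$ | The systems $\Omega_{s,\delta'}$ and Proposition 3(b), iterated | Does not arise |
| Raising the degree to $\delta$ | Proposition 3(a), iterated | The same idea, as (6) |
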